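# Sharp Rates for Approximating Randomized Extended Kaczmarz by Sketch-and-Project

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarman, Mankovich and Moorman showed that randomized extended Kaczmarz (REK) is a limit of sketch-and-project (SAP) methods whose geometry degenerates, and conjectured that it is not itself a SAP method. We determine how fast this limit can be approached. We allow any finite-dimensional linear embedding and any linear readout, and measure degeneracy by a coordinate-free condition number $K$. In these terms, their family has one-step error $O(K^{-2})$.

Let $A$ have rank $r\ge2$, run REK with its standard sampling and initialization, and put $\rho=1-\sigma_{\min}^2(A)/\|A\|_F^2$. The smallest achievable error in the expected iterates, uniformly over iterations and right-hand sides, is $\exp(-\pi K/(2\sqrt\rho))$ up to a factor $O(K)$. In particular, no such embedding turns REK into a SAP method. In fixed dimension $N\ge2r$ the smallest error is $\Theta(K^{-\lfloor N/r\rfloor})$. We also construct SAP methods that track the random iterates with root mean square error at most $e^{-K/3}$ for large $K$. On a class of nearly rank-deficient matrices, their exponent approaches the optimal value $\pi/2$.

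## 1 Introduction

Large linear systems $Ax=b$ are often solved by methods that read one row or column at a time. Randomized Kaczmarz converges linearly when the system is consistent [15], but otherwise reaches only a neighborhood of the least squares solution [13]. The randomized extended Kaczmarz method (REK) of Zouzias and Freris [17] removes this error with an auxiliary sequence $z^k$, which estimates the part of $b$ orthogonal to the columns of $A$. See [5, 6, 12] for further analysis.

The sketch-and-project (SAP) framework of Gower and Richtárik [8] treats randomized Kaczmarz, coordinate descent and their block versions as random orthogonal projections in the norm of a positive definite matrix $B$. Jarman, Mankovich and Moorman [9] asked whether REK also belongs to it. They studied the consistent system

$$A^Tz=0,\qquad z+Ax=b, \tag{1}$$

and obtained the following.

**Theorem 1.1** ([9, Section 3]). *If a SAP method on (1) has $B$ block diagonal with respect to $(z,x)$, and its $z$-update ignores $x$, then its $x$-update ignores $z$. On the other hand, there are SAP methods SAP-REK$(\epsilon)$ on (1), with $B_\epsilon=\operatorname{diag}(I,\epsilon I)$, whose updates and sampling probabilities tend to those of REK as $\epsilon\to0$.*

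The first statement excludes REK only for block diagonal $B$, and the general case was left as a conjecture. The second buys accuracy by making $B$ ill conditioned, which weakens what the SAP convergence theorem says about $x$. A better embedding might conceivably avoid this loss, or even reproduce REK exactly.

For matrices of rank at least two, we show that no linear embedding avoids the loss. However, the required conditioning can be reduced from polynomial to logarithmic in the inverse error. For expected iterates we find the exact leading constant.

### 1.1 Organization

Section 2 recalls REK and SAP. Section 3 defines the approximation problem and solves it for expected iterates, first in arbitrary dimension and then in fixed dimension. Section 4 constructs SAP methods that follow the random iterates. Section 5 lists the questions that remain.

### 1.2 Notation

Throughout, $A\in\mathbb R^{m\times n}$ has rank $r\ge2$, rows $A_{i:}$ and columns $A_{:j}$. Its thin singular value decomposition is $A=U\operatorname{diag}(\sigma_\nu)V^T$, with $\sigma_1\ge\dots\ge\sigma_r>0$. We write

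$$\sigma=\sigma_r,\qquad F=\|A\|_F^2,\qquad \rho_\nu=1-\sigma_\nu^2/F,\qquad \rho=\rho_r,\qquad \Pi=UU^T.$$

Since $r\ge2$, we have $0<\rho_\nu\le\rho$ and $\frac12\le\rho<1$. Set $x^\star=A^\dagger b$ and $z^\star=b-\Pi b$.

Unmarked norms are Euclidean or spectral, and $\|y\|_B^2=y^TBy$. For a power series $f=\sum f_k\lambda^k$, let $\|f\|_1=\sum|f_k|$. Finally, $\mathbb S=\{t\in\mathbb C:|\operatorname{Im}t|<\pi/2\}$. The function $\tanh(t/2)$ maps $\mathbb S$ conformally onto the unit disk.

### 1.3 Contributions

We attach to each embedded SAP method a *gain* $K$, which for SAP-REK$(\epsilon)$ equals $\sqrt{1+\sigma^2/\epsilon}$. Our results concern rank $r\ge2$ and the version of REK in Section 2.1.

First, matching the expected REK iterates to accuracy $\delta\to0$ requires gain

$$K=\frac{2\sqrt\rho}{\pi}\log\frac1\delta+O\Big(\log\log\frac1\delta\Big),$$

and this gain suffices (Theorem 3.3). The lower bound proves the conjecture of [9] for every $B$ and every linear embedding.

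Second, in fixed dimension $N\ge2r$, the optimal error in the expected iterates has order exactly $K^{-\lfloor N/r\rfloor}$ (Theorem 3.7). Thus, when $m+n<3r$, no SAP method on (1) improves on the order $K^{-2}$ of the construction in [9].

Third, exponential accuracy is also possible in mean square, by extrapolating copies of a modified SAP-REK$(\epsilon)$ to $\epsilon=0$ (Theorem 4.1). Here we determine the exponent within an absolute factor for all $A$, and asymptotically on a class of nearly rank-deficient matrices.

The closest earlier work is [9]. Several of our tools have classical precedents. The underlying scalar problem is a relative of Stechkin's problem of approximating differentiation by bounded operators [2], which Akopyan [1] treated for functions analytic in a strip. Lemma 3.5 is a strip version of the Riesz–Boas interpolation formula [3]. Lower bounds on the coefficients of real exponential sums also occur in the theory of state space models [14], and extrapolation with controlled weights is used in Hamiltonian simulation [11].

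## 2 Background

### 2.1 Randomized Extended Kaczmarz

REK starts from $z^0=b$ and $x^0=0$. Each iteration draws $i$ and $j$ independently, with probabilities $\|A_{i:}\|^2/F$ and $\|A_{:j}\|^2/F$. As in [5, 9], the row step uses the updated $z$. In terms of the errors $u^k=z^k-z^\star$ and $v^k=x^k-x^\star$, the iteration is

$$u^{k+1}=P_ju^k,\qquad v^{k+1}=v^k-\frac{A_{i:}v^k+u_i^{k+1}}{\|A_{i:}\|^2}A_{i:}^T,\qquad P_j=I-\frac{A_{:j}A_{:j}^T}{\|A_{:j}\|^2}. \tag{2}$$

Taking expectations gives

$$\mathbb Eu^{k+1}=(I-AA^T/F)\,\mathbb Eu^k,\qquad \mathbb Ev^{k+1}=(I-A^TA/F)\,\mathbb Ev^k-A^T\mathbb Eu^{k+1}/F.$$

By induction, $V_{:\nu}^T\mathbb Ev^k=-\rho_\nu^k\big(1+k(1-\rho_\nu)\big)U_{:\nu}^Tb/\sigma_\nu$; compare [16]. We record this as

$$\mathbb Ex^k=A^\dagger b-V\operatorname{diag}\Big(\frac{\mathcal L_\nu(\lambda^k)}{\sigma_\nu}\Big)U^Tb,\qquad \mathcal L_\nu f:=f(\rho_\nu)+\rho_\nu(1-\rho_\nu)f'(\rho_\nu). \tag{3}$$

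The derivative in $\mathcal L_\nu$ is the source of all our lower bounds.

### 2.2 Sketch-and-Project

A SAP method for a consistent system $My=c$ fixes a symmetric positive definite $B$ and draws i.i.d. sketching matrices $S$. The next iterate is the point $B$-closest to $y^k$ that satisfies $S^TMy=S^Tc$.

Let $y^\star$ be the solution $B$-closest to $y^0$. Each step applies a random orthogonal projection to $B^{1/2}(y^k-y^\star)$. Hence, as in [8],

$$\mathbb E\,B^{1/2}(y^k-y^\star)=T^kB^{1/2}(y^0-y^\star), \tag{4}$$

where the expected projection $T$ is symmetric with spectrum in $[0,1]$.

SAP-REK$(\epsilon)$ uses the system (1), the matrix $B_\epsilon$, and the two sketched equations $A_{:j}^Tz=0$ and $z_i+A_{i:}x=b_i$.

## 3 Measuring the gap between SAP and REK

### 3.1 Arbitrary embeddings

**Definition 3.1.** A *SAP model* of dimension $N$ consists of:

- a system $My=Cb$ in $y\in\mathbb R^N$, consistent for every $b$;
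- a SAP method for this system, started at $y^0=Yb$;
- an output $\hat x^k=Dy^k+Gb$;
- a joint law for the sketch $S$ and the REK indices $(i,j)$, sampled independently at each iteration.

These data may depend arbitrarily on $A$, but not on $b$ or $k$. The *gain* of the model is

$$\sigma\,\|DB^{-1/2}\|\max_{\|b\|=1}\|y^0-y^\star\|_B.$$

Its *mean error* and *path error* are, respectively,

$$\sigma\sup_{k\ge0,\ \|b\|=1}\|\mathbb E\hat x^k-\mathbb Ex^k\|\qquad\text{and}\qquad\sigma\sup_{k\ge0,\ \|b\|=1}\big(\mathbb E\|\hat x^k-x^k\|^2\big)^{1/2}.$$

Let $\Delta_{\rm mean}(K)$ and $\Delta_{\rm path}(K)$ be the infima of these errors over models of gain at most $K$. A second argument $N$ restricts the dimension to at most $N$.

By Jensen's inequality, $\Delta_{\rm mean}\le\Delta_{\rm path}$. The factors $\sigma$ normalize by $\|A^\dagger\|$.

The gain is unchanged by rescaling $B$ or changing coordinates in $y$. It measures the cost of transferring a SAP convergence bound to the output. If a model of gain $K$ satisfies $\mathbb E\|y^k-y^\star\|_B^2\le\tau^k\|y^0-y^\star\|_B^2$, then

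$$\mathbb E\|D(y^k-y^\star)\|^2\le K^2\tau^k\|A^\dagger\|^2\|b\|^2.$$

For a method on (1) that starts at $(b,0)$ and outputs $x$, we have $K^2\le(1+\sigma^2)\operatorname{cond}(B)$. For $B=B_\epsilon$ we have $K^2=1+\sigma^2/\epsilon$. The update of SAP-REK$(\epsilon)$ differs from (2) by $O(\epsilon)=O(K^{-2})$.

**Lemma 3.2.** *Consider a model with gain at most $K$ and mean error $\delta$, and let $T$ be as in (4). There are matrices $\tilde D,\tilde E$ with $\sigma\|\tilde D\|\|\tilde E\|\le K$ such that*

$$\Big\|\tilde Df(T)\tilde E-V\operatorname{diag}(\mathcal L_\nu f/\sigma_\nu)U^T\Big\|\le\frac{\delta}{\sigma}\|f\|_1$$

*for every real power series $f$ with $\|f\|_1<\infty$ and $f(1)=0$.*

*Proof.* The point $y^\star$ depends linearly on $b$. Define $\tilde D=DB^{-1/2}$, $\tilde Eb=B^{1/2}(y^\star-y^0)$ and $\tilde Gb=Dy^\star+Gb$. By (3) and (4), the matrix

$$(A^\dagger-\tilde G)+\tilde DT^k\tilde E-V\operatorname{diag}(\mathcal L_\nu(\lambda^k)/\sigma_\nu)U^T$$

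has norm at most $\delta/\sigma$ for every $k$. Multiply by $f_k$ and sum. The first term disappears because $\sum f_k=0$. ∎

### 3.2 The optimal rate

**Theorem 3.3.** *For every $A$ of rank at least two,*

$$\frac{10^{-4}}{1+K}\exp\Big(-\frac{\pi K}{2\sqrt\rho}\Big)\ \le\ \Delta_{\rm mean}(K)\ \le\ 20\exp\Big(-\frac{\pi K}{2\sqrt\rho}\Big).$$

*The lower bound holds for $K\ge0$, and the upper bound for $K\ge2$.*

*Proof of the lower bound.* We construct a test function that is bounded on $[0,1]$ and steep at $\rho$. On the unit disk put

$$w(\lambda)=2\operatorname{artanh}\sqrt\lambda,\qquad g(\lambda)=1-\Big(\frac{\lambda-\rho}{1-\rho\lambda}\Big)^2=\frac{(1-\rho^2)(1-\lambda^2)}{(1-\rho\lambda)^2}.$$

For $\omega>0$ let

$$f(\lambda)=g(\lambda)\cos(\omega w(\lambda)).$$

The cosine factor is an even analytic function of $\sqrt\lambda$. So $f$ is analytic in the disk, and its coefficients are real. Moreover, $|f|\le1$ on $[0,1)$ and $f(\lambda)\to0$ as $\lambda\uparrow1$.

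We first bound $\|f\|_1$. Since $w$ takes values in $\mathbb S$, both $|\cos\omega w|$ and $|\sin\omega w|$ are at most $e^{\pi\omega/2}$. The derivative

$$f'=g'\cos\omega w-\omega\,\frac{g}{1-\lambda}\,\frac{\sin\omega w}{\sqrt\lambda}$$

is therefore bounded and analytic in the disk.

On the unit circle, let $\mathcal P=(1-\rho^2)/|1-\rho\lambda|^2$ be the Poisson kernel, which has mean one. There $|g'|=2\mathcal P$ and $|g/(1-\lambda)|\le2\mathcal P$. Thus the mean of $|f'|$ on the circle is at most $2(1+\omega)e^{\pi\omega/2}$.

Hardy's inequality [7, Section 3.6] states that every $\psi=\sum\psi_k\lambda^k$ in the Hardy space $H^1$ satisfies

$$\sum_{k\ge0}\frac{|\psi_k|}{k+1}\le\pi\cdot\frac1{2\pi}\int_0^{2\pi}|\psi(e^{\mathrm i\theta})|\,d\theta.$$

Applying it to $f'$ and using $|f_0|\le1$ gives

$$\|f\|_1\le1+2\pi(1+\omega)e^{\pi\omega/2}\le8(1+\omega)e^{\pi\omega/2}.$$

In particular $f(1)=0$ and $\|f(T)\|\le1$. For a model with gain at most $K$ and mean error $\delta$, Lemma 3.2 now yields

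$$|\mathcal L_rf|\le K+\delta\|f\|_1. \tag{5}$$

Because $\rho\ge\frac12$, we have $w(\rho)\ge2\operatorname{artanh}(2^{-1/2})>\pi/2$. Hence some $\omega\in[K/\sqrt\rho+1,\ K/\sqrt\rho+3]$ satisfies $\cos(\omega w(\rho))=0$. For this choice, $f(\rho)=0$ and $|f'(\rho)|=\omega/((1-\rho)\sqrt\rho)$. Therefore

$$|\mathcal L_rf|=\sqrt\rho\,\omega\ge K+\sqrt\rho.$$

Since $1+\omega\le4(1+K)$, inequality (5) gives

$$\delta\ge\frac{\sqrt\rho}{8(1+\omega)}e^{-\pi\omega/2}\ge\frac{e^{-3\pi/2}}{32\sqrt2\,(1+K)}\,e^{-\pi K/(2\sqrt\rho)}.$$

The numerical constant exceeds $10^{-4}$. ∎

**Remark 3.4.** Every model has finite gain, so none reproduces even the expected iterates of REK. The rank hypothesis is necessary, since for rank one REK terminates in a single step.

The route to the conjecture proposed in [9] was to extend the first statement of Theorem 1.1 to all $B$. That extension is false. For $A$ of full column rank, take $\|(z,x)\|_B^2=\|z\|^2+\|z+Ax\|^2$ and sketch only the equation $A_{:j}^Tz=0$. The projection sends $z$ to $P_jz$ and adds $A_{:j}^Tz/\|A_{:j}\|^2$ to $x_j$. This is coordinate descent with a stored residual: $z$ ignores $x$, but $x$ depends on $z$.

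The upper bound needs two lemmas. For $\omega\ge1$ define

$$L=\lceil\omega^2\rceil,\qquad t_l=\frac{(l+\frac12)\pi}{\omega},\qquad\gamma_l=\frac{(-1)^l}{\omega\sinh^2t_l}\qquad(-L\le l<L).$$

**Lemma 3.5.** *We have $\sum_l|\gamma_l|\le\omega$. If $\phi$ is analytic on $\mathbb S$, takes values in a complex Hilbert space, and satisfies $\|\phi\|\le1$, then*

$$\Big\|\phi'(0)-\sum_l\gamma_l\phi(t_l)\Big\|\le\frac1{\sinh(\pi\omega/2)}.$$

*Proof.* The first claim follows from $|\sinh t|\ge|t|$ for real $t$ and $\sum_{l\in\mathbb Z}(l+\frac12)^{-2}=\pi^2$.

For the second, integrate $\phi(t)/(\sinh^2t\,\cos\omega t)$ around the rectangle $|\operatorname{Re}t|\le L\pi/\omega$, $|\operatorname{Im}t|\le d$, where $d<\pi/2$. The residues are $\phi'(0)$ at $0$ and $-\gamma_l\phi(t_l)$ at $t_l$.

On the horizontal sides, $|\cos\omega t|\ge\sinh\omega d$ and $|\sinh t|\ge\sin d\,\cosh(\operatorname{Re}t)$. On the vertical sides, $|\cos\omega t|\ge1$ and $|\sinh t|\ge\sinh\pi\omega$. Use $\int_{\mathbb R}\cosh^{-2}=2$ and let $d\uparrow\pi/2$. The sum of the residues then has norm at most

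$$\frac{2}{\pi\sinh(\pi\omega/2)}+\frac1{\sinh^2\pi\omega}\le\frac1{\sinh(\pi\omega/2)}.\qquad∎$$

**Lemma 3.6.** *Given finitely many nodes $\lambda_{\nu l}\in[0,1]$ and real weights $\mu_{\nu l}$, there is a model with one unknown per node, gain at most $\max_\nu\sum_l|\mu_{\nu l}|$, and mean error at most*

$$\sup_{k,\nu}\Big|\sum_l\mu_{\nu l}\lambda_{\nu l}^k-\mathcal L_\nu(\lambda^k)\Big|.$$

*Proof.* Use the equations $y_{\nu l}=|\mu_{\nu l}|^{1/2}U_{:\nu}^Tb$, with $B=I$ and $y^0=0$. Include equation $(\nu,l)$ in the sketch with probability $1-\lambda_{\nu l}$. Then $\mathbb E(y^k_{\nu l}-y^\star_{\nu l})=-\lambda_{\nu l}^ky^\star_{\nu l}$. Take the output

$$\hat x^k=A^\dagger b+\sum_{\nu,l}\frac{\operatorname{sign}(\mu_{\nu l})|\mu_{\nu l}|^{1/2}}{\sigma_\nu}\,(y^k_{\nu l}-y^\star_{\nu l})\,V_{:\nu}.$$

Both $\sigma^2\|D\|^2$ and $\max_{\|b\|=1}\|y^\star\|^2$ are at most $\max_\nu\sum_l|\mu_{\nu l}|$. The error bound follows from (3). ∎

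*Proof of the upper bound in Theorem 3.3.* Let $\omega=(K-1)/\sqrt\rho\ge1$. The function

$$\phi(t)=\tanh^{2k}\big((w(\rho_\nu)+t)/2\big)$$

is bounded by one on $\mathbb S$, and direct differentiation shows that $\mathcal L_\nu(\lambda^k)=\phi(0)+\sqrt{\rho_\nu}\,\phi'(0)$.

In Lemma 3.6, give the node $\rho_\nu$ weight $1$, and give the nodes $\tanh^2((w(\rho_\nu)+t_l)/2)$ weights $\sqrt{\rho_\nu}\gamma_l$. By Lemma 3.5, the gain is at most $1+\sqrt\rho\,\omega=K$, and the mean error is at most

$$\frac1{\sinh(\pi\omega/2)}\le2.1\,e^{\pi/\sqrt2}\,e^{-\pi K/(2\sqrt\rho)}\le20\,e^{-\pi K/(2\sqrt\rho)}.\qquad∎$$

### 3.3 Embeddings of fixed dimension

The models just constructed have dimension $O(rK^2)$. When the dimension is fixed, only a polynomial rate is possible.

**Theorem 3.7.** *Let $A$ have rank $r\ge2$, let $N\ge2r$, and put $Q=\lfloor N/r\rfloor$. Then $\Delta_{\rm mean}(K,N)=\Theta(K^{-Q})$ as $K\to\infty$, with constants depending only on $A$ and $N$.*

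*Proof.* All constants in this proof depend only on $A$ and $N$.

*Upper bound.* Fix distinct nonzero reals $\tau_1,\dots,\tau_Q$ with $\sum1/\tau_l=0$. For small $h>0$, take the nodes $\lambda_{\nu l}=\rho_\nu+h\tau_l$. Let $\mu_{\nu l}$ be the value of $\mathcal L_\nu$ on the corresponding Lagrange basis polynomial, so that $\mu_{\nu l}=O(1/h)$.

The interpolation remainder of $\lambda^k$ is $\Omega(\lambda)g_k(\lambda)$, where

$$\Omega(\lambda)=\prod_l(\lambda-\lambda_{\nu l}),\qquad g_k(\lambda)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{\zeta^k\,d\zeta}{\Omega(\zeta)(\zeta-\lambda)}.$$

The values $g_k(\rho_\nu)$ and $g_k'(\rho_\nu)$ are bounded uniformly in $k$ and small $h$. Also $\Omega(\rho_\nu)=O(h^Q)$ and $\Omega'(\rho_\nu)=0$. Hence $\mathcal L_\nu(\Omega g_k)=O(h^Q)$. Lemma 3.6 gives a model of dimension $Qr$, gain $O(1/h)$ and mean error $O(h^Q)$.

*Lower bound.* Consider a model of dimension at most $N$, gain at most $K$ and mean error $\delta$, where $K\ge1$. We may assume that $\delta$ is below a small constant.

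We first isolate one singular value. Fix $\gamma\in(0,1)$ such that the intervals of radius $\gamma$ around the distinct numbers among $\rho_1,\dots,\rho_r$ are disjoint and exclude $1$. Since $N<(Q+1)r$, some $\rho_\nu$ of multiplicity $r'$ has fewer than $(Q+1)r'$ eigenvalues of $T$ in its interval, counted with multiplicity.

Let $g(\lambda)=(1-\lambda)\prod(\lambda-\lambda')$, where $\lambda'$ runs over the eigenvalues outside this interval. Then $\|g\|_1\le2^{N+1}$ and $|g(\rho_\nu)|\ge\gamma^{N+1}$. Let $U_0,V_0$ contain the $r'$ singular vectors belonging to $\sigma_\nu$, and put

$$D_0=\sigma_\nu V_0^T\tilde D,\qquad E_0=g(T)\tilde EU_0,\qquad T_0=T-\rho_\nu I.$$

We have $\|D_0\|\|E_0\|=O(K)$. Applying Lemma 3.2 to $(\lambda-\rho_\nu)^lg$ gives

$$D_0E_0=\alpha I+O(\delta),\quad D_0T_0E_0=\beta I+O(\delta),\quad D_0T_0^lE_0=O(\delta)\quad(2\le l\le Q+1). \tag{6}$$

Here $\alpha=\mathcal L_\nu g$ and $\beta=\rho_\nu(1-\rho_\nu)g(\rho_\nu)$ are real and bounded, and $|\beta|$ is bounded below.

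The columns of all the matrices $T_0^lE_0$ lie in one space of dimension less than $(Q+1)r'$. Hence there are $p_0,\dots,p_Q\in\mathbb R^{r'}$ with

$$\sum_{l=0}^QT_0^lE_0p_l=0,\qquad\max_l\|p_l\|=1. \tag{7}$$

Multiplying (7) by $D_0T_0$ and using (6) gives $p_0=O(\delta)$. Multiplying by $D_0$ then gives $p_1=O(\delta)$. Thus the polynomial $R(\zeta)=\sum_{l\ge2}\zeta^{l-2}p_l$ has a coefficient of norm one. Moreover, for $|\zeta|\le1$,

$$p(\zeta):=\sum_l\zeta^lp_l=\zeta^2R(\zeta)+O(\delta).$$

Take $\zeta=\mathrm ih$ with $0<h\le1$. By (7), $\sum_l(T_0^l-\zeta^lI)E_0p_l=-E_0p(\zeta)$. Multiplying by $D_0(T_0-\zeta I)^{-1}$ and using (6), we obtain

$$-D_0(T_0-\zeta I)^{-1}E_0\,p(\zeta)=\sum_{l=1}^Q\sum_{l'=0}^{l-1}\zeta^{l-1-l'}D_0T_0^{l'}E_0p_l=(\beta+\alpha\zeta)R(\zeta)+O(\delta).$$

Symmetry of $T_0$ gives $\|(T_0-\zeta I)^{-1}\|\le1/h$. Also $|\beta+\alpha\zeta|\ge|\beta|$. Therefore

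$$|\beta|\,\|R(\mathrm ih)\|\le O(Kh)\,\|R(\mathrm ih)\|+O(\delta K/h).$$

For a small constant $c>0$, it follows that $\|R(\mathrm ic\tau/K)\|=O(\delta K^2)$ for all $\tau\in[\frac12,1]$.

As a polynomial in $\tau$, $R(\mathrm ic\tau/K)$ has degree at most $Q-2$ and a coefficient of norm at least $(c/K)^{Q-2}$. All norms on this space of polynomials are equivalent, so $K^{2-Q}=O(\delta K^2)$. This is the lower bound. ∎

**Remark 3.8.** If $m+n<3r$, for example if $A$ is square and invertible, then $Q=2$ for the system (1). Every SAP method on (1) that starts at $(b,0)$ and outputs $x$ then has mean error at least $c(A)/\operatorname{cond}(B)$, for some $c(A)>0$.

## 4 Analysis of extrapolated SAP-REK$(\epsilon)$

The models of Lemma 3.6 imitate only expectations. We now follow the random iterates, using the rows and columns that REK itself samples.

**Theorem 4.1.** *Let $A$ have rank $r\ge2$.*

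*(a) There is an absolute constant $K_0$ such that, for $K\ge K_0$,*
$$e^{-9K/4}\le\Delta_{\rm path}(K)\le e^{-K/3}.$$

*(b) For each fixed integer $J\ge1$, we have $\Delta_{\rm path}(K,2Jr)=\Theta(K^{-2J})$ as $K\to\infty$, with constants depending on $A$ and $J$.*

*(c) Let $A_0$ have no zero row or column, and let $p,q$ be unit vectors with $A_0^Tp=0$ and $A_0q=0$. For every $\theta<\pi/2$ there is $s_0>0$ with the following property. If $A=A_0+spq^T$ with $0<s<s_0$, then $\Delta_{\rm path}(K)\le e^{-\theta K}$ for all sufficiently large $K$.*

In (c), $\rho\to1$ as $s\to0$. Thus the constant $\pi/2$ in the lower bound of Theorem 3.3 is best possible for the path error as well.

The lower bounds in (a) and (b) follow from Theorems 3.3 and 3.7, since $\pi/(2\sqrt\rho)\le\pi/\sqrt2<9/4$. The rest of this section proves the upper bounds.

### 4.1 A confined family

Substitute $z=b+U\bar z$ and $x=V\bar x$ in (1). The resulting system has $2r$ unknowns and a unique solution, which corresponds to $(z^\star,x^\star)$. Apply SAP from $(\bar z,\bar x)=0$, with $B=\operatorname{diag}(I,\epsilon I)$ and the sketches of SAP-REK$(\epsilon)$, using the indices $(i,j)$ drawn by REK. This confines the method to the affine space in which REK moves, in the spirit of subspace-constrained SAP [10].

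Denote the iterates by $x^k(\epsilon)$ and the errors by $u^k(\epsilon),v^k(\epsilon)$. Put $a=A_{i:}^T$ and $h=P_j\Pi e_i$, where $e_i$ is the $i$th coordinate vector.

For $u\in\operatorname{col}(A)$, the sketched equations are equivalent to $A_{:j}^Tu=0$ and $h^Tu+a^Tv=0$. Their $B_\epsilon$-normals are $(A_{:j},0)$ and $(h,a/\epsilon)$. These are orthogonal and lie in $\operatorname{col}(A)\times\operatorname{row}(A)$. The update is therefore

$$u^+=P_ju-\epsilon\mu h,\qquad v^+=v-\mu a,\qquad\mu=\frac{h^Tu+a^Tv}{d},\qquad d=\|a\|^2+\epsilon\|h\|^2. \tag{8}$$

At $\epsilon=0$ this is exactly (2). Since $a=A^T\Pi e_i$, we also have

$$\|h\|\le\|\Pi e_i\|\le\|a\|/\sigma. \tag{9}$$

**Lemma 4.2.** *Let $\eta_1,\dots,\eta_J>0$, and let the nonzero reals $c_1,\dots,c_J$ sum to one. Then $\sum_lc_lx^k(\eta_l\sigma^2)$ is the output of a SAP model of dimension $2Jr$ and gain at most*

$$\Gamma=\sum_l|c_l|\sqrt{1+1/\eta_l}.$$

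*Proof.* Take $J$ copies of the confined system and sketch the same two equations in each. Let $B$ be block diagonal, with blocks $\beta_l\operatorname{diag}(I,\eta_l\sigma^2I)$, where $\beta_l=|c_l|/\sqrt{\eta_l(1+\eta_l)}$.

The projection decouples into the $J$ updates (8). For $\|b\|=1$,

$$\|y^0-y^\star\|_B^2\le\sum_l\beta_l(1+\eta_l)=\Gamma,\qquad\sigma^2\|DB^{-1/2}\|^2=\sum_l\frac{c_l^2}{\beta_l\eta_l}=\Gamma.\qquad∎$$

### 4.2 Complex parameters and extrapolation

To extrapolate uniformly in $k$, we run (8) with complex $\epsilon=\eta\sigma^2$. For $\eta_\pm>0$, consider the closed disk with diameter $[-\eta_-,\eta_+]$. Call it *stable with constant $H$* if, for every $\eta$ in the disk, no denominator in (8) vanishes and

$$\sigma^2\,\mathbb E\|v^k(\eta\sigma^2)\|^2\le H^2\|b\|^2\qquad\text{for all }k\text{ and }b.$$

On such a disk, $v^k$ is an analytic function of $\eta$ with values in the Hilbert space of square-integrable random vectors.

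**Lemma 4.3.** *For every $A$, the disk with diameter $[-\frac17,\frac37]$ is stable with constant $\sqrt8$.*

*Proof.* Put $\epsilon_0=\sigma^2/7$, so that $|\epsilon-\epsilon_0|\le2\epsilon_0$. By (9), $\operatorname{Re}d\ge\frac67\|a\|^2>0$.

Let $\Psi(u,v)=\|u\|^2+\epsilon_0\|v\|^2$ and $u'=P_ju$. Set $\alpha=h^Tu=h^Tu'=u'_i$. Expanding (8) and substituting $a^Tv=\mu d-\alpha$ gives

$$\Psi(u^+,v^+)-\Psi(u',v)=2\operatorname{Re}\big((\epsilon_0-\epsilon)\mu\bar\alpha\big)-|\mu|^2\Big(\epsilon_0\|a\|^2+\big(\epsilon_0^2-|\epsilon-\epsilon_0|^2\big)\|h\|^2\Big).$$

By (9), the right side is at most

$$4\epsilon_0|\mu||\alpha|-\tfrac47\epsilon_0\|a\|^2|\mu|^2\le\frac{7\epsilon_0|\alpha|^2}{\|a\|^2}=\frac{\sigma^2|u_i'|^2}{\|a\|^2}.$$

Its average over $i$ is at most $(1-\rho)\|u'\|^2$. Since $u$ lies in the complex span of the columns of $A$, averaging over $j$ gives $\mathbb E\|u'\|^2=\|u\|^2-\|A^Tu\|^2/F\le\rho\|u\|^2$. Hence

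$$\mathbb E\Psi(u^+,v^+)\le(2-\rho)\rho\|u\|^2+\epsilon_0\|v\|^2\le\Psi(u,v).$$

Finally, $\Psi(u^0,v^0)=\|\Pi b\|^2+\epsilon_0\|x^\star\|^2\le\frac87\|b\|^2$. ∎

**Proposition 4.4.** *Suppose the disk with diameter $[-\eta_-,\eta_+]$ is stable with constant $H$, and put $\chi=(1/\eta_-+1/\eta_+)^{-1}$. If $0<\theta<\frac\pi2\sqrt{\chi/2}$, then $\Delta_{\rm path}(K)\le e^{-\theta K}$ for all $K$ above a threshold depending only on $\theta$, $\eta_\pm$ and $H$.*

*Proof.* Define

$$\eta(t)=\frac{2\chi\sinh^2(t/2)}{1+2\chi\sinh^2(t/2)/\eta_+}.$$

On $\mathbb S$, the number $2\chi\sinh^2(t/2)=\chi(\cosh t-1)$ has real part greater than $-\chi$. The Möbius map $\zeta\mapsto\zeta/(1+\zeta/\eta_+)$ sends that half-plane onto the interior of the stable disk. So $\eta$ maps $\mathbb S$ into the disk. Also $\eta(0)=0$, and $\eta(t)>0$ for real $t\ne0$.

With the nodes and weights of Lemma 3.5, set

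$$\eta_l=\eta(t_l),\qquad c_l=\frac{\gamma_l\tanh(t_l/2)}{Z},\qquad Z=\sum_l\gamma_l\tanh(t_l/2).$$

Applying that lemma to $\tanh(t/2)$ shows that $Z\to\frac12$ as $\omega\to\infty$.

For $\|b\|=1$, the function

$$\phi(t)=\sigma\tanh(t/2)\,\big(v^k(\eta(t)\sigma^2)-v^k(0)\big)$$

has root mean square norm at most $2H$ on $\mathbb S$, and $\phi'(0)=0$. By Lemma 3.5 again, the model of Lemma 4.2 has path error at most

$$\frac{2H}{Z\sinh(\pi\omega/2)}=O(e^{-\pi\omega/2}).$$

For real $t\neq0$,

$$|\tanh(t/2)|\sqrt{1+1/\eta(t)}\le\frac1{\sqrt{2\chi}}+\sqrt{1+1/\eta_+}\;|\tanh(t/2)|.$$

Moreover, $\sum_l|\gamma_l\tanh(t_l/2)|\le\sum_l1/(2\omega|t_l|)=O(\log\omega)$. The gain is therefore at most

$$\frac1Z\Big(\frac{\omega}{\sqrt{2\chi}}+O(\log\omega)\Big)=(1+o(1))\,\omega\sqrt{2/\chi}.$$

Choose $\theta'$ strictly between $\theta$ and $\frac\pi2\sqrt{\chi/2}$, and take $\omega=2\theta'K/\pi$. For large $K$, the gain is at most $K$ and the error is at most $e^{-\theta K}$. ∎

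*Proof of the upper bounds in Theorem 4.1(a) and (b).* The disk in Lemma 4.3 has $\chi=3/28$, and $\frac\pi2\sqrt{3/56}>0.36$. Proposition 4.4 gives (a).

For (b), use Richardson extrapolation with $\eta_l=l\eta$ and $c_l=(-1)^{l-1}\binom Jl$, where $1\le l\le J$ and $0<J\eta\le\frac17$. The gain is at most $2^J\sqrt{1+1/\eta}$.

Up to sign, $\sum_lc_lv^k(l\eta\sigma^2)-v^k(0)$ is a $J$th forward difference with step $\eta$. The stable disk contains the disk of radius $\frac17$ around every point of $[0,\frac17]$. Cauchy's estimate thus bounds the path error by $\sqrt8\,J!\,(7\eta)^J$. Taking $\eta$ to be a suitable multiple of $K^{-2}$ proves (b). ∎

### 4.3 Nearly rank-deficient matrices

*Proof of Theorem 4.1(c).* Choose $\eta_-<2$ close to $2$ and $\eta_+$ large, so that $\frac\pi2\sqrt{\chi/2}>\theta$. By Proposition 4.4, it suffices to show that this disk is stable for small $s$. All estimates below are uniform in $i$, $j$ and $\eta$ in the disk.

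For small $s$ we have $\sigma=s$. The row and column norms of $A$ are bounded below, so $d=\|a\|^2(1+O(s^2))\ne0$. In the variables $(u,sv)$, the update (8) has matrix

$$R=I-\frac{g_0g_0^T}{\|A_{:j}\|^2}-\frac{g_1g_2^T}{d},\qquad g_0=(A_{:j},0),\quad g_1=(\eta sh,a),\quad g_2=(sh,a).$$

Split the state orthogonally into a slow part $\xi=(p^Tu,\ sq^Tv)\in\mathbb C^2$ and a fast part $\zeta$ in the complexification of $\operatorname{col}(A_0)\times\operatorname{row}(A_0)$. Label these blocks $1$ and $2$. Since $p^TA_{:j}=sq_j$, $q^Ta=sp_i$ and $p^Th=p_i+O(s)$, the three vectors decompose as follows.

| | slow part | fast part |
|---|---|---|
| $g_0$ | $sq_j(1,0)$ | $((A_0)_{:j},0)$ |
| $g_1$ | $sp_i(\eta,1)+O(s^2)$ | $(0,(A_0)_{i:}^T)+O(s)$ |
| $g_2$ | $sp_i(1,1)+O(s^2)$ | $(0,(A_0)_{i:}^T)+O(s)$ |

Thus $R_{11}=I+O(s^2)$, while $R_{12}$ and $R_{21}$ are $O(s)$. Up to $O(s)$, the block $R_{22}$ is the direct sum of a column projection and a row projection for $A_0$. The sampling probabilities also converge to those of $A_0$. Hence there is a constant $\kappa>0$ such that $\mathbb E\|R_{22}\zeta\|^2\le(1-\kappa)\|\zeta\|^2$ for all small $s$.

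When $R$ is averaged, the sampling probabilities cancel the denominators up to a factor $1+O(s^2)$. Using $\|p\|=\|q\|=1$, $A_0q=0$ and $A_0^Tp=0$, we find

$$\mathbb ER_{11}=I-\frac{s^2}{F}W+O(s^3),\qquad\mathbb ER_{12}=O(s^2),\qquad W=\begin{bmatrix}1+\eta&\eta\\1&1\end{bmatrix}.$$

The eigenvalues of $W$ have product $1$, so their real parts have the same sign. Their sum $2+\eta$ has positive real part, so both real parts are positive. Consequently

$$X=\int_0^\infty e^{-tW^*}e^{-tW}\,dt$$

is positive definite, depends continuously on $\eta$, and satisfies $W^*X+XW=I$.

The preceding estimates give

$$\mathbb E\,(\xi^+)^*X\xi^+\le\xi^*X\xi-\frac{s^2}{F}\|\xi\|^2+O\big(s^3\|\xi\|^2+s^2\|\xi\|\|\zeta\|+s^2\|\zeta\|^2\big)$$

and

$$\mathbb E\|\zeta^+\|^2\le(1-\kappa)\|\zeta\|^2+O\big(s\|\xi\|\|\zeta\|+s^2\|\xi\|^2\big).$$

Put $\Psi=\xi^*X\xi+s\|\zeta\|^2$. Since $2s^2\|\xi\|\|\zeta\|\le s^{5/2}\|\xi\|^2+s^{3/2}\|\zeta\|^2$, we obtain

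$$\mathbb E\Psi^+-\Psi\le-\Big(\frac{s^2}F-O(s^{5/2})\Big)\|\xi\|^2-\big(\kappa s-O(s^{3/2})\big)\|\zeta\|^2.$$

This is nonpositive for small $s$. For each such $s$, the form $\Psi$ is equivalent to the squared Euclidean norm, uniformly over the compact disk. The disk is therefore stable. ∎

**Remark 4.5.** These constructions show what the SAP framework can express, and we do not propose them as solvers. The confined family uses $\Pi$, and the models of Lemma 3.6 use the whole singular value decomposition. The lower bounds hold even when this information is free.

## 5 Conclusion and Future Work

For every matrix of rank at least two, REK with its standard sampling lies outside SAP in every linear embedding. The best approximation error is polynomial in the gain when the dimension is fixed, and exponential when the dimension may grow. For expected iterates, the exact exponents are $\lfloor N/r\rfloor$, for $N\ge2r$, and $\pi/(2\sqrt\rho)$.

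Three questions remain. The two sides of Theorem 3.3 differ by a factor of order $K$. The exact exponential rate of the path error for a general matrix is undetermined. So is the order of the path error in fixed dimension when $\lfloor N/r\rfloor$ is odd. It would also be natural to treat extended block methods [4] in the same way.
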